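# A Sharp Step-Size Threshold for the Projective Method on LMI Feasibility Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Projective Method seeks a solution of a strict linear matrix inequality (LMI) by applying Newton's method to a log-det objective, which is unbounded whenever a solution exists. This paper asks whether the method must then find one. With exact Newton directions, the answer changes at the step-size $t\approx2/\delta^2$, where $\delta$ is the Newton decrement. We prove that $t=2/(\delta^2+1)$ solves every strictly feasible $n\times n$ LMI within $\lceil n\log(n\kappa_S)\rceil$ steps, where $\kappa_S$ is the condition number of the best-conditioned solution. In contrast, every rule that takes $t\ge2/(\delta^2-2)$ for all large $\delta$ runs forever on some strictly feasible tridiagonal LMI in two variables. This includes damped Newton steps, backtracking, and exact line search. If such a rule is monotone with $t\le1$, and $n$ is large, then almost every strictly feasible LMI with $2\le m\le n$ variables has an open set of starting points from which it fails.**

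## I. Introduction

Given $n\times n$ real symmetric matrices $A_1,\dots,A_m$, we study the problem

$$\text{find } y\in\mathbb R^m \text{ such that } A(y)\equiv\sum_{i=1}^m y_iA_i\prec0. \tag{1}$$

Zhang and Lavaei [1] solve large sparse instances by applying Newton's method to

$$\text{maximize } \log\det(I-A(y)), \tag{2}$$

and testing at each step for a feasible point or a Farkas certificate. Following them, we call this iteration the Projective Method, after Gahinet and Nemirovski [2].

When a positive definite certificate exists, the objective is bounded. Every step raises it by a constant, so the method stops. When (1) is feasible, the objective is unbounded and this argument says nothing. The feasible case is treated in [1] through a lower bound on the Newton decrement, with the expectation that large gains in the objective will quickly produce a feasible point. Divergence along the boundary of the feasible cone is attributed there to problems that are not strictly feasible.

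We ask whether unbounded progress in (2) does lead to a solution of (1). It turns out that it need not, and that the cause is too much progress per step.

### A. Contributions

Throughout, Newton directions are exact, $t$ is the step-size, and $\delta$ is the Newton decrement.

**Gaining more than 2 per step can prevent termination.** We prove in Theorem 4 that every rule with $t\ge2/(\delta^2-2)$ for all large $\delta$ fails on a tridiagonal LMI whose feasible set is the whole open positive quadrant. This covers every rule that guarantees a gain of $2+\epsilon$ in (2) when $\delta$ is large. A single instance with $n=101$ defeats the damped Newton method, exact line search, backtracking by halving, and the rule of [1] with its published parameters.

**Gaining just under 2 per step always succeeds.** The step-size $t=2/(\delta^2+1)$ gains $2-O(\delta^{-2})$. We prove in Theorem 8 that it solves every strictly feasible problem within $\lceil n\log(n\kappa_S)\rceil$ steps, and still finds a certificate whenever a positive definite one exists. Up to a logarithmic factor, no choice of step-sizes has a better worst case (Corollary 9).

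**The failure is generic, but needs a curved boundary.** Consider a rule of the first kind that is monotone with $t\le1$. For large $n$ and $2\le m\le n$, almost every strictly feasible LMI has an open set of starting points that defeat it (Theorem 5). For diagonal data, on the other hand, the rule of [1] with its published parameters solves every strictly feasible problem (Theorem 6).

### B. Related work

**Newton's method on barriers.** The classical analyses [2], [3] divide the available change in the objective by the change per step, so they need a bounded objective. Unbounded barriers are used to find recession directions in the infeasible-start methods of Nesterov, Todd and Ye [4]. Nesterov [5] recently gave a bounded reformulation, with a linear dependence on the barrier parameter for damped Newton steps and a square-root dependence for path-following. We do not improve on path-following. Our subject is the plain iteration on (2), for which we know of no earlier termination bound in the feasible case, and no earlier counterexample.

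**Jamming.** The closest precedents are the examples of Muramatsu [6] and Muramatsu and Vanderbei [7], in which affine scaling converges to a nonoptimal point of a semidefinite program. Powell [8] showed that Karmarkar's method can creep along a discretized circle. Our trap uses the same mechanism of tangential steps beside a curved boundary. Here, however, the barrier is the objective itself, it improves by a constant at every step, and we locate the threshold at which jamming begins. A different sharp threshold, for affine scaling in linear programming, appears in [9].

**Unbounded convex objectives.** Hirai and Sakabe [10] and Sakabe [11] prove that first-order methods on smooth unbounded objectives drive the gradient norm to its infimum. Theorem 4 shows that damped Newton steps on a self-concordant barrier can instead drive it to infinity.

## II. Problem Description

We assume that the $A_i$ are linearly independent, and write $\mathcal L$ for their span. At an iterate $S=I-A(y)\succ0$, let $\Delta y$ be the Newton direction for (2), and put

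$$\Delta S=-A(\Delta y),\qquad D=S^{-1/2}\,\Delta S\,S^{-1/2}.$$

The Newton equations say that $D$ is the orthogonal projection of $I$ onto $S^{-1/2}\mathcal LS^{-1/2}$:

$$\operatorname{tr}(WD)=\operatorname{tr}W\qquad\forall W\in S^{-1/2}\mathcal LS^{-1/2}. \tag{3}$$

We write $d_i$ for the eigenvalues of $D$, and define

$$\delta^2=\|D\|_F^2=\operatorname{tr}D\le n,\qquad\alpha=-\lambda_{\min}(D),\qquad\beta=\lambda_{\max}(D).$$

The method starts at $y=0$ unless stated otherwise, and stops in three cases.

- If $S\succ I$, then $y$ is feasible.
- If $\alpha<0$, then $\Delta y$ is feasible.
- If $\beta<1$, then $X=S^{-1/2}(I-D)S^{-1/2}$ is positive definite and orthogonal to $\mathcal L$. It is a Farkas certificate, so this case never occurs on a feasible problem.

Otherwise $\alpha\ge0$ and $\delta\ge\beta\ge1$, and the method moves to $S_+=S+t\Delta S$. We write $\kappa_S$ for the smallest condition number of a positive definite matrix in $\mathcal L$, and $\kappa_X$ for the same quantity in $\mathcal L^\perp$.

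The *gain* of a step is $G(t)=\log\det(I+tD)$. For $0\le\mu<1$, the power series of the logarithm gives

$$\log(1+z)\ge z-c(\mu)z^2\quad(z\ge-\mu),\qquad c(\mu)=\sum_{j\ge0}\frac{\mu^j}{j+2}, \tag{4}$$

and therefore

$$t\delta^2\ge G(t)\ge t\delta^2\,[1-t\,c(t\alpha)],\qquad c(\mu)\le\frac12+\frac{\mu}{3(1-\mu)}\le\frac1{2(1-\mu)}. \tag{5}$$

A *rule* is any way of choosing $t>0$ with $S_+\succ0$. It may use the data and the entire history. We call a rule *fast* if there is a constant $\Lambda\ge4$ such that

$$t\ge\frac{2}{\delta^2-2}\quad\text{whenever }\delta^2\ge\Lambda. \tag{6}$$

The four *standard rules* are the damped step $t=1/(1+\delta)$, exact line search, backtracking from $t_{\max}=1$, and the rule of [1], which backtracks from

$$t_{\max}=\min\left\{1,\frac{\kappa-1}{\kappa\alpha+\beta}\right\},\qquad\kappa>1.$$

Backtracking multiplies $t$ by $\rho\in(0,1)$ until $G(t)\ge\gamma t\delta^2$, where $\gamma\in(0,1/2)$.

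**Proposition 1.** *The standard rules satisfy $t=\Omega(1/\delta)$ and $G(t)=\Omega(1)$, with constants depending only on their parameters. In particular, they are fast. So is every rule that, for some $\epsilon>0$, achieves $G(t)\ge2+\epsilon$ whenever $\delta$ is sufficiently large.*

*Proof:* Suppose that $t\le1/(1+\alpha)$, so that $t/(1-t\alpha)\le1$. Then (5) gives $G(t)\ge t\delta^2/2$, and

$$G'(t)=\delta^2-t\sum_i\frac{d_i^2}{1+td_i}\ge0.$$

Hence exact line search returns $t\ge1/(1+\alpha)$, and backtracking returns

$$t\ge\min\{t_{\max},\ \rho/(1+\alpha)\}. \tag{7}$$

The bounds follow from $\alpha,\beta\le\delta$ and $\delta\ge1$. The last claim follows from $t\ge G(t)/\delta^2$. ∎

## III. Main Ideas

Both sides of the threshold are governed by the product $t\alpha\beta$. We first show that $t\alpha\beta<1$ guarantees progress towards feasibility, and then that slightly larger values can undo it.

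### A. A potential for feasible problems

Fix a positive definite $P\in\mathcal L$, and let $\Phi(S)=\operatorname{tr}(S^{-1}P)$. This is the derivative of the objective along a feasible direction. If $P\succeq I$, then $\Phi(S)<1$ implies $S\succ I$. The method never evaluates $\Phi$.

**Lemma 2.** *At every step,*

$$\frac1{1+t}\le\frac{\Phi(S_+)}{\Phi(S)}\le1-\frac{t(1-t\alpha\beta)}{(1-t\alpha)(1+t\beta)}.$$

*Proof:* Write $W=S^{-1/2}PS^{-1/2}$ in an eigenbasis of $D$, and put $p_i=W_{ii}/\operatorname{tr}W$. These are probabilities, and (3) says that $\sum_ip_id_i=1$. The ratio in question is $\sum_ip_i/(1+td_i)$.

The function $d\mapsto1/(1+td)$ is convex on $[-\alpha,\beta]$. Jensen's inequality gives the lower bound. Replacing the function by its chord and evaluating at $d=1$ gives the upper bound

$$\frac1{\alpha+\beta}\left(\frac{\beta-1}{1-t\alpha}+\frac{1+\alpha}{1+t\beta}\right)=\frac{1+t(\beta-\alpha-1)}{(1-t\alpha)(1+t\beta)},$$

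which equals the stated expression. ∎

Since $\alpha\beta\le\delta^2/2$, this suggests a limit of about $2/\delta^2$ on the step-size.

### B. A trap in two variables

For $n=M+1$ and $r\ge1$, consider the data

$$-A_1=\begin{bmatrix}r^2+1&0\\0&0\end{bmatrix}\oplus I_{M-1},\qquad-A_2=\begin{bmatrix}r^2&r\\r&1\end{bmatrix}\oplus0. \tag{8}$$

The feasible set is exactly $\{y_1>0,\ y_2>0\}$. At $y=(1,1)$, the leading block of $-A(y)$ has trace $2(r^2+1)$ and determinant $r^2+1$. Its eigenvalues lie in $[1/2,\,2(r^2+1)]$, so $\kappa_S\le4(r^2+1)$.

Subtract $r$ times the second row and column of $S$ from the first, and rescale. This fixed congruence, which leaves the Newton iteration unchanged, brings $S$ to the form

$$\begin{bmatrix}x&1\\1&x'\end{bmatrix}\oplus xI_{M-1},\qquad x=(1+r^{-2})(1+y_1),\quad x'=1+y_2.$$

The domain is bounded by the hyperbola $xx'=1$. We measure the distance to it by $u=xx'-1$, which starts at $r^{-2}$. Define

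$$a=\frac{Mu}{Mu+2},\qquad w=Ma. \tag{9}$$

Both are increasing functions of $u$.

**Lemma 3.** *Let $M\ge27$ and $w\le M/3$. Then $\delta^2=1+w$, $\alpha>0$, $\Delta y_2<0$, and*

$$\beta-\alpha=1+a,\qquad\alpha\beta=\frac{w(1-a)}2-a,\qquad\frac{u_+}u=1+t(1+a-t\alpha\beta). \tag{10}$$

*Moreover:*

*(i) every step-size gives $w_+\le w+1$;*

*(ii) if $\Lambda\ge4$, $M\ge7\Lambda^2$ and $\Lambda-1\le w\le\Lambda+3$, then $2\alpha\beta/(w-1)>1+a$.*

*Proof:* Write a general direction as $\Delta x=ax$ and $\Delta x'=(eu-a)/x$, with $a$ and $e$ free for the moment. Scaling by the inverse Cholesky factor of $S$ turns it into

$$\begin{bmatrix}a&-a/\sqrt u\\-a/\sqrt u&e\end{bmatrix}\oplus aI_{M-1}. \tag{11}$$

Its squared distance from $I$ is $M(1-a)^2+2a^2/u+(1-e)^2$. The minimum is attained at $e=1$ and at the value of $a$ in (9). Hence $\delta^2=\operatorname{tr}D=1+Ma$.

Put $q=a/u=M(1-a)/2$. Since $a\le1/3$, we have $q\ge9$, and so $\Delta x'=(u-a)/x<0$. The leading block of (11) has trace $1+a$ and determinant $-a(q-1)<0$, so its eigenvalues are $-\alpha$ and $\beta$. As $u$ is the determinant of the leading block of $S$, we have $u_+/u=(1-t\alpha)(1+t\beta)$. This proves (10).

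For (i), maximizing (10) over $t$ gives

$$u_+-u\le\frac{u(1+a)^2}{4\alpha\beta}=\frac{(1+a)^2}{4q(q-1)}.$$

The function $w(u)$ is concave with derivative $2q^2$. Therefore

$$w_+-w\le\frac{(1+a)^2q}{2(q-1)}\le\frac12\cdot\frac{16}9\cdot\frac98=1.$$

For (ii), substitution gives

$$2\alpha\beta-(1+a)(w-1)=1-\frac{w(2w+1)}M.$$

This is positive because $(\Lambda+3)(2\Lambda+7)<7\Lambda^2$ for $\Lambda\ge4$. ∎

To interpret (10), note that the scalar blocks pull $x$ upwards, so the step is nearly tangent to the hyperbola. The barrier pushes the iterate inwards by a relative amount $t(1+a)$, while curvature costs it $t^2\alpha\beta$. A fast rule loses this contest whenever $\delta^2$ reaches $\Lambda$.

**Theorem 4.** *Let a rule be fast with constant $\Lambda$. Take $M\ge7\Lambda^2$ and $r=M$ in (8). Then the method never stops, and $\delta^2\le\Lambda+1$ at every iterate. If the gains are bounded below by a positive constant, then $y_1\to\infty$, $y_2\to-1$, and the gradient norm of (2) tends to infinity.*

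*Proof:* Initially $w=M^2/(M+2r^2)<1/2$. We claim that $w\le\Lambda$ is preserved. If $w\le\Lambda-1$, this follows from Lemma 3(i). If $\Lambda-1\le w\le\Lambda$, then (6) gives $t\ge2/(w-1)$. By Lemma 3(ii) we have $t\alpha\beta>1+a$, so $u_+<u$.

Lemma 3 thus applies at every iterate. We always have $\alpha>0$ and $y_2\le0$, so no test succeeds.

Up to a constant, the objective is $(M-1)\log x+\log u$, and $u$ is bounded above. If the objective diverges, then $x\to\infty$ and $x'=(1+u)/x\to0$. Its derivative with respect to $y_2$ is $x/u\to\infty$. ∎

### C. Traps in generic problems

The repeated blocks in (8) only simplify the calculation. Call $Y\in\mathcal L$ a *regular ray* if $Y\succeq0$, its kernel is spanned by one vector $v$, and

$$\operatorname{rank}\,[\,v,\ A_1v,\ \dots,\ A_mv\,]=m. \tag{12}$$

This is the largest possible rank, since $Yv=0$. In (8), the matrix $-A_1$ is a regular ray. Far along any regular ray, the iteration is a small perturbation of (10).

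**Theorem 5.** *Let a rule be fast with constant $\Lambda$, and suppose that it always has $t\le1$ and $G(t)\ge0$. Let (1) be feasible with $n\ge7\Lambda^2+1$, and suppose that it has a regular ray.*

*(i) There is a nonempty open set of starting points from which the method never stops.*

*(ii) For some invertible $E$, the method started at the origin never stops on the data $EA_iE^T$, nor on any sufficiently small perturbation of these data.*

*If $2\le m\le n$, then Lebesgue-almost every feasible instance of (1) has a regular ray.*

*Proof:* See Appendix A. ∎

The theorem applies to all four standard rules, with exact line search taken over $(0,1]$. Part (ii) shows that perturbing the data does not remove the failure.

### D. Linear inequalities

Diagonal data with $m\ge2$ have no regular ray, and for such data long steps are safe. Identify $\mathcal L$ with a subspace of $\mathbb R^n$. Let $\chi\ge1$ be the smallest constant with the following property: for every index set $N$ and every $p\in\mathcal L$, some $p'\in\mathcal L$ has $p'_N=p_N$ and $\|p'\|\le\chi\|p_N\|$. This is a form of the condition measure of Vavasis and Ye [12]. It is finite because there are finitely many sets $N$.

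**Theorem 6.** *Let (1) be feasible with diagonal data. If every step has $t\le1$ and $t\alpha\le2/3$, then the step-sizes sum to $O(n^2\log(2n\chi))$. In particular, the rule of [1] with $\kappa\le3$ finds a feasible point in $O(n^{2.5}\log(2n\chi))$ steps, with a constant depending on $\kappa$ and $\rho$.*

*Proof:* See Appendix B. ∎

A single $2\times2$ block therefore separates guaranteed termination from failure.

## IV. Proposed Algorithm

Algorithm 1 keeps the Newton direction and the tests of [1], and replaces the line search by a formula. The decrement is a by-product of the Newton solve, and each test is one attempted Cholesky factorization. The sparse linear algebra of [1] applies unchanged.

---

**Algorithm 1** Projective Method with limited gain

**Input.** Data $A_1,\dots,A_m$ and a parameter $\theta\in(0,2]$.

**Output.** A feasible point or a Farkas certificate.

Set $y=0$ and repeat:

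1) (Iterate test) Put $S=I-A(y)$. If $S\succ I$, return $y$.
2) (Newton direction) Compute $\Delta y$, $\Delta S$ and $\delta^2$.
3) (Direction tests) If $\Delta S\succ0$, return $\Delta y$. If $S-\Delta S\succ0$, return $X=S^{-1}(S-\Delta S)S^{-1}$.
4) (Step) Set $y\leftarrow y+t\Delta y$, where $t=\theta/(1+\delta^2)$.

---

**Proposition 7.** *Every step of Algorithm 1 has $S_+\succ0$ and $G(t)\ge\theta/10$. Moreover, $G(t)=\theta-O(\delta^{-2})$.*

*Proof:* Since $\delta^2\ge\alpha^2+1$, we have $t\le2/(2+\alpha^2)$ and $t\alpha\le1/\sqrt2$. Hence $S_+\succ0$ and $c(t\alpha)$ is bounded, so the last claim follows from (5). Furthermore,

$$\frac{t\alpha}{1-t\alpha}\le\frac{2\alpha}{1+(1-\alpha)^2}\le2\alpha,\qquad t\,c(t\alpha)\le\frac{1+4\alpha/3}{2+\alpha^2}\le\frac45.$$

The final inequality is $12\alpha^2-20\alpha+9\ge0$. Now (5) and $t\delta^2\ge\theta/2$ give $G(t)\ge\theta/10$. ∎

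The range of $\theta$ cannot be enlarged. For $\theta>2$, any rule that uses $t=\theta/(1+\delta^2)$ when $\delta$ is large is fast, and Theorem 4 applies.

## V. Complexity

**Theorem 8.** *Algorithm 1 has the following guarantees.*

*(i) If (1) is feasible, it returns a feasible point within $\lceil(2n/\theta)\log(n\kappa_S)\rceil$ steps.*

*(ii) If a positive definite Farkas certificate exists, it returns one within $(10n/\theta)\log\kappa_X$ steps.*

*(iii) If (1) is feasible and $\theta\le1$, then $\operatorname{cond}(S)\le(n+1)(n\kappa_S)^3$ whenever a Newton direction is computed.*

*Proof:* (i) Take the $n-1$ numbers consisting of $\beta-\alpha$ and the $n-2$ remaining eigenvalues of $D$. Their sum is $\delta^2$, and their sum of squares is $\delta^2-2\alpha\beta$. By Cauchy–Schwarz,

$$\delta^2-2\alpha\beta\ge\frac{\delta^4}{n-1}.$$

Using $\theta\le2$ and Cauchy–Schwarz once more,

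$$t(1-t\alpha\beta)\ge\theta\,\frac{1+\delta^2-2\alpha\beta}{(1+\delta^2)^2}\ge\theta\,\frac{1+\delta^4/(n-1)}{(1+\delta^2)^2}\ge\frac\theta n.$$

Also $(1-t\alpha)(1+t\beta)\le1+t\delta\le2$. Lemma 2 now gives

$$\Phi(S_+)\le\left(1-\frac\theta{2n}\right)\Phi(S).$$

Choose $P\in\mathcal L$ with $I\preceq P\preceq\kappa_SI$. Then $\Phi$ starts at $\Phi_0\le n\kappa_S$, and it falls below $1$ within the stated number of steps. At that point $S\succ I$.

(ii) Take a certificate with $\operatorname{tr}X=n$ and condition number $\kappa_X$. Every iterate has $\operatorname{tr}(XS)=n$, so $\det(XS)\le1$ by the arithmetic–geometric mean inequality. Hence $\log\det S\le-\log\det X\le n\log\kappa_X$, and Proposition 7 bounds the number of steps.

(iii) Keep $P$ as in (i), and write $\Phi_k=\Phi(S_k)$. For $\theta\le1$ we have $t\alpha\beta\le1/2$ and $t\beta\le1/2$. Lemma 2 shows that each step multiplies $\Phi$ by at most $1-t/3\le(1+t)^{-1/3}$. Therefore

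$$\prod_{j<k}(1+t_j)\le(\Phi_0/\Phi_k)^3.$$

The matrix $Q=S_k-I+P$ lies in $\mathcal L$ and satisfies $Q\succeq S_k$. Applying the lower bound of Lemma 2 with $Q$ in place of $P$ yields

$$\lambda_{\max}(S_k)\le\operatorname{tr}Q\le\operatorname{tr}(S_k^{-1}Q)\prod_{j<k}(1+t_j)\le(n+\Phi_k)(\Phi_0/\Phi_k)^3.$$

Finally, $\lambda_{\min}(S_k)\ge1/\Phi_k$, and $\Phi_k\ge1$ if the iterate test has failed. Combining these bounds proves (iii). ∎

The step control in [1] was designed to limit $\operatorname{cond}(S)$, which governs the cost of conjugate gradients, and it gives the bound $\kappa^k$ after $k$ steps. Part (iii) gives a bound independent of $k$.

The linear dependence on $n$ in part (i) belongs to the Newton direction itself.

**Corollary 9.** *For every $n\ge28$, there is a feasible problem with $m=2$ and $\kappa_S\le4n^2$ on which every sequence of step-sizes needs more than $n/3-1$ steps.*

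*Proof:* Take $r=M=n-1$ in (8). Initially $w<1/2$. By Lemma 3, each step adds at most $1$ to $w$, and no test can succeed until $w$ has exceeded $M/3$. ∎

## VI. Numerical Example

The constants in Theorem 4 are generous, and a smaller instance can be verified in exact arithmetic. Take $M=100$ and $r=10$:

$$-A_1=\begin{bmatrix}101&0\\0&0\end{bmatrix}\oplus I_{99},\qquad-A_2=\begin{bmatrix}100&10\\10&1\end{bmatrix}\oplus0_{99}.$$

Here $n=101$ and $\kappa_S\le404$. We use the parameters $\kappa=3$ and $\rho=1/2$ from [1], with any $\gamma\in(0,1/2)$.

Initially $w=100/3$, and we claim that $w\le100/3$ is preserved. By Lemma 3(i), it suffices to consider $97/3\le w\le100/3$. On this interval, (10) gives

$$\alpha\beta-8(1+a)=\frac{(w-32)(50-w)}{200}>0,$$

so every step with $t\ge1/8$ decreases $w$.

On the same interval, $\alpha(\alpha+1)<\alpha\beta<12$, so $\alpha<3$ and $\beta<13/3$. Also $\delta<6$. The standard rules therefore obey the following bounds.

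| Rule | Lower bound on $t$ |
|---|---|
| Damped Newton | $1/(1+\delta)>1/7$ |
| Exact line search | $1/(1+\alpha)>1/4$ |
| Backtracking from $1$ | $1/(2+2\alpha)>1/8$ |
| Rule of [1] | $\min\{2/(3\alpha+\beta),\,1/(2+2\alpha)\}>1/8$ |

None of them ever stops. In each case $y_1\to\infty$ and $y_2\to-1$, although every point with positive coordinates is a solution. The implementation in [1] gives up once the objective passes a cutoff, and so would classify this problem as only nonstrictly almost-feasible, whatever the cutoff. Algorithm 1 with $\theta=2$ solves it within $\lceil101\log40804\rceil=1073$ steps.

## VII. Conclusions

With exact directions, the Projective Method solves every strictly feasible LMI if it takes $t=2/(\delta^2+1)$, and it can fail if it takes $t\ge2/(\delta^2-2)$ for all large $\delta$. The usual line searches all lie on the wrong side of this threshold.

We have not classified the rules between these two bounds, nor analyzed truncated conjugate gradient solves. Theorem 5 also does not say that the origin typically lies in a trap, and it is consistent with the fast convergence observed in [1]. Explaining that convergence will require structure beyond strict feasibility.

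## Appendix

### A. Proof of Theorem 5

**Coordinates.** Put $M=n-1$. After a congruence, the regular ray is $Y=I_M\oplus0$, and the iterates lie in $C+\mathcal L$, where $C\succ0$ is the image of $I$.

Choose a complement $\mathcal L'$ of $Y$ in $\mathcal L$. By (12), the sum $\mathcal N=\mathcal L'+\mathbb RC$ is direct, and the map $H\mapsto He_n$ is injective on $\mathcal N$. Define a linear functional on $\mathcal N$ by $\ell(R-aC)=a$ for $R\in\mathcal L'$. Since $\mathcal L$ contains a positive definite matrix, some $F\in\mathcal L'$ has $F_{nn}=1$. Let

$$\mathcal N_0=\{H\in\mathcal N:H_{nn}=0\},\qquad K=\min\{\|He_n\|^2:H\in\mathcal N_0,\ \ell(H)=1\}.$$

The matrix $C_{nn}F-C$ is admissible here, so $0<K<\infty$.

Write an iterate as

$$S=C+xY+R=\begin{bmatrix}B&s\\s^T&*\end{bmatrix},\qquad R\in\mathcal L',\quad x>0.$$

Let $\xi=-B^{-1}s$ and $z=(\xi,1)$. Then $Sz=\sigma e_n$, where $\sigma>0$ is the Schur complement of $B$. Define

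$$u=x\sigma/K,\qquad\varepsilon=\|\xi\|+1/x.$$

We write $\bar a,\bar w,\bar\alpha,\bar\beta$ for the values that (9) and (10) assign to this $u$. Define $u_*$ and $u^*$ by $\bar w(u_*)=1$ and $\bar w(u^*)=\Lambda+3$, and let $J=[2^{-M}u_*,\,u^*]$. The estimates below hold for $u\in J$ and $\varepsilon\le\varepsilon_0$. The threshold $\varepsilon_0$ and all implied constants depend only on the data and $\Lambda$.

**The Newton direction.** We have $(C+R)z=\sigma e_n-x(\xi,0)$. For small $\xi$, the map $H\mapsto Hz$ is uniformly injective on $\mathcal N$. Hence $\|C+R\|=O(x\varepsilon)$ and $B=x(I+O(\varepsilon))$. The matrix

$$T=\begin{bmatrix}B^{-1/2}&0\\\xi^T/\sqrt\sigma&1/\sqrt\sigma\end{bmatrix}$$

satisfies $TST^T=I$. Up to an orthogonal similarity, $D$ is therefore the projection of $I$ onto $T\mathcal LT^T$.

Every $\Delta\in\mathcal L$ has a unique representation $\Delta=aS+H$ with $H\in\mathcal N$ and $a=\ell(H)$. Its component along $Y$ is $ax$. With the subscript $1$ denoting the first $M$ coordinates,

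$$T\Delta T^T=\begin{bmatrix}aI+B^{-1/2}H_{11}B^{-1/2}&B^{-1/2}(Hz)_1/\sqrt\sigma\\ *&e\end{bmatrix},\qquad e=a+\frac{z^THz}\sigma.$$

Split $H=H_0+\lambda F$ with $H_0\in\mathcal N_0$. Then $a=\ell(H_0)$, and

$$\lambda=\frac{\sigma(e-a)-z^TH_0z}{z^TFz}=O(\varepsilon)(\|H_0\|+|e|).$$

Thus $(H_0,e)$ are linear coordinates on $\mathcal L$, in which

$$T\Delta T^T=\begin{bmatrix}aI&h\\h^T&e\end{bmatrix}+O(\varepsilon)(\|H_0\|+|e|),\qquad h=\frac{(H_0e_n)_1}{\sqrt{Ku}}.$$

The leading term is injective in $(H_0,e)$, uniformly over $u\in J$. So the projection of $I$, and its coordinates, are within $O(\varepsilon)$ of those for the leading term alone.

For a given $a$, the least value of $\|h\|^2$ is $a^2/u$, by the definition of $K$. The leading problem is therefore the one solved in Lemma 3. We conclude that the Newton direction has $\|H\|=O(1)$ and

$$a=\bar a+O(\varepsilon),\qquad D=\begin{bmatrix}\bar aI&\bar h\\\bar h^T&1\end{bmatrix}+O(\varepsilon),\qquad\|\bar h\|^2=\frac{\bar a^2}u. \tag{13}$$

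In particular, $\delta^2=1+\bar w+O(\varepsilon)$. For small $\varepsilon_0$ we also have $\alpha>0$, $0\prec D_{11}\preceq I$, and $a$ bounded away from zero.

**One step.** We have $x_+=(1+ta)x$. Since $T$ is block lower-triangular, $\sigma_+/\sigma$ is the Schur complement of the leading block in $I+tD$. For $t\le1$, (13) gives

$$\frac{\sigma_+}\sigma=1+t-\frac{t^2\bar a^2}{u(1+t\bar a)}+O(\varepsilon t),\qquad\frac{u_+}u=1+t\big(1+\bar a-t\bar\alpha\bar\beta+O(\varepsilon)\big). \tag{14}$$

Next, $B_+(\xi-\xi_+)=(S_+z)_1=t(Hz)_1$ and $B_+\succeq B$. Hence $\|\xi_+-\xi\|=O(t/x)$, while $1/x-1/x_+=\Omega(t/x)$. For a suitable constant $K'\ge1$, the quantity $\|\xi\|+K'/x$ does not increase.

**The trap.** Suppose that the starting point $S_0$ satisfies the open conditions

$$\|\xi_0\|+K'/x_0<\varepsilon_0,\qquad\Lambda+2<\bar w(u_0)<\Lambda+3,\qquad\sigma_0<\lambda_{\min}(C). \tag{15}$$

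We show by induction that $2^{-M}u_*\le u\le u_0$. The preceding paragraph then keeps $\varepsilon<\varepsilon_0$.

For the upper bound, if $\bar w\le\Lambda$, then (14) and the proof of Lemma 3(i) give $\bar w_+\le\Lambda+1+O(\varepsilon)\le\Lambda+2$. If $\Lambda\le\bar w\le\Lambda+3$, then (6) gives $t\ge2/(\bar w-1+O(\varepsilon))$. The inequality in Lemma 3(ii) is strict on this compact interval, so (14) gives $u_+\le u$.

For the lower bound, if $u\le u_*$, then $\bar\alpha\bar\beta\le1/2$, and (14) gives $u_+\ge u$. If $u\ge u_*$, then $G(t)\ge0$ gives

$$\sigma_+/\sigma\ge1/\det(I+tD_{11})\ge2^{-M},$$

and hence $u_+\ge2^{-M}u_*$. This completes the induction.

Every iterate now has $\alpha>0$. Since $u\le u_0$ and $x\ge x_0$, it also has $\sigma\le\sigma_0<\lambda_{\min}(C)$. Schur complements are monotone in the semidefinite order, so neither $S\succ C$ nor $S\succ S_0$ ever holds. The method never stops.

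To see that (15) can be met, take $S_0=C+xY+\lambda F$ with $x$ large and $|\lambda+C_{nn}|\le1$. Then $B\succ0$, $\xi=O(1/x)$, and $\sigma=\lambda+C_{nn}+O(1/x)$. By continuity, $\lambda$ can be chosen to give any prescribed $u_0\in J$. This proves (i).

**Perturbations.** Fix $S_0$ satisfying (15), and apply the congruence by $S_0^{-1/2}$. Starting the new problem at the origin is the same as starting the old one at $S_0$, with the iterate test replaced by $S\succ S_0$. We have shown that this test also fails forever.

A small perturbation of the new data replaces $C+\mathcal L=S_0+\mathcal L$ by $\tilde C+\tilde{\mathcal L}=S_0+\tilde{\mathcal L}$, with $\tilde C$ near $C$ and $\tilde{\mathcal L}$ near $\mathcal L$. Let $\tilde Y,\tilde P\in\tilde{\mathcal L}$ be the corresponding perturbations of $Y$ and of a positive definite $P\in\mathcal L$. The smallest eigenvalue $\lambda$ of the pencil $(\tilde Y,\tilde P)$ is simple and near zero. The rank condition persists, so $\tilde Y-\lambda\tilde P$ is a regular ray near $Y$.

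The normalizing congruence, $\mathcal L'$, $F$ and $K$ can all be chosen continuously in the data. Hence $\varepsilon_0$ and $K'$ can be chosen locally uniformly from the outset, and $S_0$ continues to satisfy (15). This proves (ii).

**Genericity.** Suppose first that $A_1\prec0$. Let $Y=-A_2+\lambda A_1$, where $\lambda$ is the smallest eigenvalue of the pencil $(-A_2,-A_1)$. Almost everywhere this eigenvalue is simple, so $Y\succeq0$ has a single null direction $v$.

Almost everywhere, $v$ is not an eigenvector of $A_1$. Indeed, a generic $A_1$ has finitely many eigendirections, and for each of them the condition $A_2v\in\mathbb RA_1v$ confines $A_2$ to a proper subspace.

Given $A_1$ and $A_2$, the vectors $A_3v,\dots,A_mv$ range freely over $\mathbb R^n$. For $m\le n$, the $m$ vectors $v,A_1v,A_3v,\dots,A_mv$ are therefore independent almost everywhere, which is (12).

Finally, every feasible instance has $A_1\prec0$ after a rational linear change of the variables $y$. There are countably many such changes, and each preserves null sets and regular rays. ∎

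### B. Proof of Theorem 6

Let $s$ and $d$ be the diagonals of $S$ and $D$, and put $\eta=100\chi\sqrt n$. Call a nonempty index set $N$ *separated* if $s_j\ge\eta s_i$ for all $i\in N$ and $j\notin N$. The use of such layers comes from [12].

We first show that a separated set makes progress on its own. Let $b=p/s$ entrywise, with $p\in\mathcal L$. By the definition of $\chi$, some $b'=p'/s$ with $p'\in\mathcal L$ agrees with $b$ on $N$ and has norm at most $\chi\|b_N\|/\eta$ outside $N$. The vector $\mathbf 1-d$ is orthogonal to $b'$ and has norm at most $\sqrt n$. Hence

$$|(\mathbf 1-d_N)^Tb_N|\le\|b_N\|/100.$$

Choosing $p>0$ gives $\|d_N\|\ge0.99$. Choosing $b=d$ gives $\sum_{i\in N}d_i\ge\|d_N\|^2-\|d_N\|/100$. Since $c(2/3)=\tfrac94(\log3-\tfrac23)<0.975$ and $t\le1$, (4) yields

$$\sum_{i\in N}\log(1+td_i)\ge t\|d_N\|\,(0.025\|d_N\|-0.01)\ge\frac t{100}. \tag{16}$$

Now define

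$$\psi(s)=\min_{N\ne\emptyset}\Big\{\sum_{i\in N}\log s_i-\Gamma|N|^2\Big\},\qquad\Gamma=\tfrac12\log\big(3(1+\sqrt n)\eta\big).$$

Consider a step from $s$ to a point $s^+$ that fails the iterate test, so that $\min_is_i^+\le1$. Let $N$ attain the minimum in $\psi(s^+)$. Comparing $N$ with the sets obtained by adding or removing one index gives

$$\log s_j^+\ge\Gamma(2|N|+1)\quad(j\notin N),\qquad\log s_i^+\le\Gamma(2|N|-1)\quad(i\in N).$$

When $|N|=1$, the second inequality holds because $N$ contains a smallest coordinate.

A step multiplies each coordinate by a factor in $[1/3,\,1+\sqrt n]$. Thus $N$ was separated at $s$, and (16) gives $\psi(s^+)\ge\psi(s)+t/100$.

The potential starts at $-\Gamma n^2$ and is negative whenever the iterate test fails. The step-sizes therefore sum to at most $100\Gamma n^2+1$.

Finally, the rule of [1] with $\kappa\le3$ has $t\alpha\le(\kappa-1)/\kappa\le2/3$. It has $t=\Omega(1/\sqrt n)$ by Proposition 1, which gives the bound on the number of steps. ∎
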